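# Goal-oriented Transmission Scheduling: Exact Asymptotic Convexity of the Optimal Value Function and Its Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based schedulers benefit from knowing the shape of the optimal value function. Chen and Liu proposed asymptotic convexity in the age of information (AoI) as such a property. Their statement for general systems concerns widely separated ages, and their statement for nearby large ages requires co-located devices. We prove the exact convexity inequality in both regimes at once, for any numbers of devices and channels and for heterogeneous fading, under an explicit curvature condition on the cost. We also identify the asymptotic curvature and give regions of convexity that are uniform over the state space. Convexity of the cost alone is not enough: it yields the inequality only up to an error, which we bound. For a power cost $x^p$ competing with an exponential cost, we find a critical exponent $p^*$ in closed form. For $p>1$, the value function is asymptotically convex if and only if $p>p^*$.

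## I. Introduction

A goal-oriented network judges a transmission by its effect on an application. In monitoring and control, this effect is commonly described by a cost that increases with the AoI [2]. When devices outnumber channels, minimizing the total cost is a Markov decision process (MDP) that is usually too large to solve. Structural properties of its solution are therefore valuable.

### A. Structural Results for Transmission Scheduling

Switching structures for costs of AoI were studied in [3]. For remote estimation over fading channels, [4] obtained monotonicity of the value function and threshold properties of optimal policies, and used them in deep reinforcement learning (DRL).

The closest work is that of Chen and Liu [1]. For convex costs, they state the convexity inequality at three ages $x''\le x\le x'$ of one device in three settings:

- at all ages, for two devices and one channel [1, Theorem 2];
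- in the *far regime* $x'\ge x\gg x''$, for general systems [1, Theorem 3];
- in the *near regime* $x'\ge x\ge x''\gg1$, for co-located devices [1, Proposition 1].

Their asymptotic arguments discard lower-order terms and give no thresholds. Their DRL algorithm penalizes non-convexity at three consecutive ages in heterogeneous systems, a case outside their asymptotic statements.

### B. Concavity and Single-device Comparisons

Minimization over policies tends to produce concavity. This is classical for partially observed MDPs [5], and concavity is also used in Kalman filter scheduling [6]. Recently, [7] proved concavity in the AoI for a sensing and communication model with linear cost. Any convexity theorem must therefore show that the curvature of the cost outweighs the concave kinks caused by changes of policy.

We use the envelope argument [8] to control these kinks. We also borrow two ideas from stability analysis [9]: comparing with a single-device system, and serving devices in turn until they succeed.

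Our contributions are as follows.

1. We approximate the value function and its second difference by those of an explicit single-device problem, uniformly over states (Theorem 1). As a consequence, a device with dominant cost receives a best channel, without any co-location assumption (Theorem 2).
2. We prove exact asymptotic convexity in both regimes for general systems under a curvature condition (Theorem 3). For exponential costs and for systems of power costs, convexity holds whenever the device's cost exceeds a fixed multiple of the other costs (Corollary 1).
3. We show that a condition beyond convexity is necessary. Read as exact inequalities, [1, Theorems 2 and 3] fail for linear costs (Example 2 and Proposition 1). For power costs, our condition is necessary and sufficient in two broad classes of systems (Theorem 4).

**Outline:** Sections II and III give the model and the MDP. Section IV contains the structural results, and Section V concludes. The longer proofs are in the appendices.

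## II. System Model

We use the model of [1], in which $N$ devices share $M<N$ channels.

### A. Communication Model

The channel states $\mathbf G_t$ are i.i.d. over time and are observed before scheduling. They take finitely many values, each with positive probability. Different links may be dependent within a slot. Device $i$ has drop rate $\psi_{i,m}(\mathbf G)\in[0,1]$ on channel $m$.

An action $\mathbf a\in\mathcal A$ assigns the $M$ channels to $M$ distinct devices. Let $\psi_i(\mathbf G,\mathbf a)$ be the resulting drop rate of device $i$, equal to $1$ if it is unscheduled. Given $(\mathbf G,\mathbf a)$, losses are independent. Define
$$
\psi_i^*(\mathbf G)=\min_m\psi_{i,m}(\mathbf G),\qquad q_i=\mathbb E[\psi_i^*(\mathbf G)],\qquad 
\mathcal A_i(\mathbf G)=\{\mathbf a:\psi_i(\mathbf G,\mathbf a)=\psi_i^*(\mathbf G)\}.
$$
Thus $\mathcal A_i(\mathbf G)$ contains the actions that are best for device $i$.

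### B. Goal-oriented Performance Metric

The AoI $\delta_{i,t}\in\{1,2,\dots\}$ resets to $1$ after a delivery and otherwise increases by one. Device $i$ has a positive, non-decreasing cost $c_i(\delta_{i,t})$. Fix a discount factor $\gamma\in(0,1)$. The following holds throughout.

**Assumption 1 (Cost growth).** There are constants $C,\lambda_i\ge1$ such that, for all $i$, $x\ge1$ and $t\ge0$,
$$
c_i(x+t)\le C\lambda_i^t c_i(x),\qquad \gamma q_i\lambda_i<1. \tag{1}
$$

A cost is *subexponential* if the first inequality holds for every $\lambda_i>1$, with $C$ depending on $\lambda_i$. Such costs, including all powers, satisfy (1) for every channel law. If $c_i(x)\asymp\lambda_i^x$, meaning equality up to bounded factors, then $\gamma q_i\lambda_i<1$ is needed even for device $i$ alone to have finite cost.

We write $\Delta f(x)=f(x+1)-f(x)$ and $\Delta^2f(x)=f(x+1)-2f(x)+f(x-1)$.

**Example 1 (Remote state estimation).** The cost in [1, Example 1] is $c_i(x)=\operatorname{Tr}h^x(\bar{\mathbf P})$. Here $h(\mathbf X)=\mathbf A\mathbf X\mathbf A^\top+\mathbf W$, and $\bar{\mathbf P}\preceq h(\bar{\mathbf P})$ is the steady-state filtering covariance. Take $\mathbf W\succ0$. The growth bound in (1) holds for any $\lambda_i>1$ exceeding the squared spectral radius of $\mathbf A$.

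Suppose that $\mathbf A$ has a simple real eigenvalue $\rho$, with $|\rho|>1$, and that its other eigenvalues have smaller modulus. Then $\rho^{-x}\mathbf A^x\to\mathbf u\mathbf v^\top$ for right and left eigenvectors $\mathbf u,\mathbf v$, so
$$
\rho^{-2x}\Delta c_i(x)\to\|\mathbf u\|^2\,\mathbf v^\top\big[(\rho^2-1)\bar{\mathbf P}+\mathbf W\big]\mathbf v>0 .
$$
In particular, $\Delta^2c_i(x)/c_i(x)$ has a positive limit.

## III. Goal-oriented Transmission Scheduling

### A. MDP Formulation

The state is $(\boldsymbol\delta,\mathbf G)$, and the optimal V function is
$$
\upsilon^*(\boldsymbol\delta,\mathbf G)=\inf_\pi\mathbb E^\pi\sum_{t\ge0}\gamma^t\sum_{i=1}^Nc_i(\delta_{i,t}).
$$
With countably many states, finitely many actions and non-negative costs, $\upsilon^*$ satisfies the Bellman equation, and every stationary policy attaining its minimum is optimal [10, Ch. 7].

Fix a device $n$. Write $x=\delta_n$, let $\mathbf y$ collect the other ages, and put
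$$
c=c_n,\qquad L=\sum_{j\ne n}c_j(y_j),\qquad V(x)=\upsilon^*(x,\mathbf y,\mathbf G).
$$
Differences always act on $x$. Let $L_t$ be the total cost of the other devices at time $t$. Let $I_t$ indicate that device $n$ has no delivery in slots $0,\dots,t-1$.

The letters $K$ and $\eta$ denote positive constants that may change between occurrences. They depend on the system and on fixed parameters, but never on the state.

### B. Single-device Value Function

Every policy satisfies $\mathbb E[I_t]\ge S_t^*$, where
$$
S_0^*=1,\qquad S_t^*=\psi_n^*(\mathbf G)q_n^{t-1}\quad(t\ge1).
$$
Equality holds if actions in $\mathcal A_n(\mathbf G_t)$ are used until device $n$ is delivered. Define
$$
F(x)=\sum_{t\ge0}\gamma^tS_t^*c(x+t),\qquad D(x)=V(x)-F(x).
$$
The function $F$ is the least cost that device $n$ can accumulate before its first delivery. It is convex whenever $c$ is.

Competition with device $j\ne n$ is measured by
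$$
\beta_j=\mathbb E\Big[\psi_n^*(\mathbf G)\min_{\mathbf a\in\mathcal A_n(\mathbf G)}\psi_j(\mathbf G,\mathbf a)\Big].
$$
This is the probability that neither device is delivered when $n$ has first priority and $j$ has second priority. We call $\theta\in(0,1]$ *admissible* if
$$
\gamma\beta_j\lambda_n^{1-\theta}\lambda_j^{\theta}<1\qquad\text{for all }j\ne n. \tag{2}
$$
Since $\beta_j\le q_n$, all sufficiently small $\theta$ are admissible. For co-located devices $q_j=q_n$, so $\theta=1$ is admissible.

## IV. Structural Properties of the Optimal Solution

### A. Approximation of the Optimal V Function

We first bound the cost of giving priority to one device.

**Lemma 1 (Cost bounds).**

(a) At every state, $\upsilon^*(\boldsymbol\delta,\mathbf G)\le K\sum_ic_i(\delta_i)$.

(b) If $\theta$ is admissible, some policy that always acts in $\mathcal A_n(\mathbf G_t)$ satisfies
$$
\sum_{t\ge0}(\gamma\lambda_n^{1-\theta})^t\,\mathbb E[I_tL_t^\theta]\le KL^\theta .
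$$

*Proof.* See Appendix A. ∎

The next lemma converts a bound on $D$ into a bound on its curvature. For $x\ge2$, let
$$
\ell(x)=\sup_{z\ge x-1}\frac{\Delta c(z)}{c(z)}.
$$
This is bounded by (1), and $\ell(x)\asymp1/x$ for power costs.

**Lemma 2 (Envelope inequalities).** Let $S_t^x=\mathbb E[I_t]$ under any optimal policy from $(x,\mathbf y,\mathbf G)$. Then
$$
D(x)\ge\sum_t\gamma^t(S_t^x-S_t^*)c(x+t), \tag{3}
$$
$$
\sum_t\gamma^tS_t^{x+1}\Delta c(x+t)\le\Delta V(x)\le\sum_t\gamma^tS_t^x\Delta c(x+t). \tag{4}
$$
Moreover, $D$ is non-negative and non-decreasing, and $|\Delta^2D(x)|\le\ell(x)D(x)$ for $x\ge2$.

*Proof.* Regard a policy as a rule based on the observed channel states, actions and delivery outcomes. The same rule can be run from any initial age $x$, and the law of these observations does not change. Its cost is
$$
\sum_t\gamma^t\,\mathbb E^\pi[I_t]\,c(x+t)+R^\pi, \tag{5}
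$$
where $R^\pi\ge0$ does not depend on $x$. This gives (3). Running the optimal rule for $x$ from $x+1$, and conversely, gives (4). The sums are finite by Lemma 1(a) and (1).

Since $S_t^x\ge S_t^*$, we have $D\ge0$ and $\Delta D\ge0$. For $z\in\{x-1,x\}$, (3) and (4) give
$$
0\le\Delta D(z)\le\sum_t\gamma^t(S_t^z-S_t^*)\Delta c(z+t)\le\ell(x)D(z)\le\ell(x)D(x).
$$
Subtracting the two increments proves the last claim. ∎

**Theorem 1 (Uniform approximation of value and curvature).** Let $\theta$ be admissible. At every state with $L\le c(x)$,
$$
0\le V(x)-F(x)\le Kc(x)^{1-\theta}L^\theta, \tag{6}
$$
and, if $x\ge2$,
$$
|\Delta^2V(x)-\Delta^2F(x)|\le K\ell(x)c(x)^{1-\theta}L^\theta. \tag{7}
$$

*Proof.* Use the policy of Lemma 1(b) before the time
$$
\tau=\inf\{t\ge1:I_t=0\text{ or }L_t>c(x+t)\},
$$
and an optimal policy from then on. Before $\tau$, device $n$ contributes at most $F(x)$ in expectation. Put $Z_t=I_tc(x+t)^{1-\theta}L_t^\theta$. For $t<\tau$, we have $L_t\le Z_t$.

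If $\tau<\infty$, then $L_\tau\le KL_{\tau-1}$ by (1). The cost of device $n$ at time $\tau$ is either $c(1)$ or less than $L_\tau$. Also $L_\tau\ge\sum_{j\ne n}c_j(1)>0$. Lemma 1(a) therefore bounds the continuation value by $KL_{\tau-1}\le KZ_{\tau-1}$. Hence
$$
D(x)\le K\sum_t\gamma^t\mathbb E[Z_t]\le Kc(x)^{1-\theta}\sum_t(\gamma\lambda_n^{1-\theta})^t\,\mathbb E[I_tL_t^\theta].
$$
Lemma 1(b) gives (6), and Lemma 2 then gives (7). ∎

### B. Greedy Structure of the Optimal Policy

**Theorem 2 (Priority of a dominant device).** There is a constant $K_0$ such that, whenever
$$
c_i(\delta_i)\ge K_0\sum_{j\ne i}c_j(\delta_j), \tag{8}
$$
every optimal action belongs to $\mathcal A_i(\mathbf G)$.

*Proof.* Let $\eta_0$ be the least positive value of $\psi_i(\mathbf G,\mathbf a)-\psi_i^*(\mathbf G)$ over all $i,\mathbf G,\mathbf a$. If there is none, the claim is trivial. Take $n=i$. If an action outside $\mathcal A_n(\mathbf G)$ is optimal, the term $t=1$ of (3) gives $D(x)\ge\gamma\eta_0c(x)$. This contradicts (6) when $c(x)/L$ is large enough. ∎

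We call device $i$ *dominant* when (8) holds. Theorem 2 concerns one device, whereas [1, Theorem 5] concerns a set of devices. On the other hand, it needs neither co-location nor an ordering of the cost functions.

### C. Convexity of the Optimal V Function

For integers $1\le x''\le x\le x'$ and $\alpha\in[0,1]$ with $x=\alpha x''+(1-\alpha)x'$, consider
$$
\alpha V(x'')+(1-\alpha)V(x')\ge V(x). \tag{9}
$$

**Definition 1 (Asymptotic convexity).** The function $\upsilon^*$ is *asymptotically convex in $\delta_n$* if, for each $(\mathbf y,\mathbf G)$, there is an $X$ such that (9) holds for all triples with $x\ge X$.

The outer ages are unrestricted, so this definition includes both the far and the near regime.

**Theorem 3 (Asymptotic convexity of a multi-device-multi-channel system).** Let $c$ be unbounded and let $\theta$ be admissible.

(a) If $c$ is convex, then every triple with $c(x)\ge L$ satisfies
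$$
\alpha V(x'')+(1-\alpha)V(x')\ge V(x)-Kc(x)^{1-\theta}L^\theta .
$$

(b) If $c$ is convex and $\liminf_{x\to\infty}x\Delta c(x)/c(x)>1$, then for each $(x'',\mathbf y,\mathbf G)$, inequality (9) holds for all sufficiently large $x$ and all $x'\ge x$.

(c) If
$$
\frac{\Delta^2c(x)}{\ell(x)c(x)^{1-\theta}}\longrightarrow\infty, \tag{10}
$$
then $\upsilon^*$ is asymptotically convex in $\delta_n$. Moreover, $\Delta^2V(x)/\Delta^2F(x)\to1$ for each $(\mathbf y,\mathbf G)$.

*Proof.* See Appendix B. ∎

The other devices' costs need not be convex. Part (a) quantifies [1, Theorem 3] when that statement is read up to lower-order terms, and extends it to both regimes. Part (b) removes the error in the far regime, and part (c) removes it in both. For common costs, the threshold has a simple uniform form.

**Corollary 1 (Uniform region of convexity).** Suppose that either

1. $\liminf_{x\to\infty}\Delta^2c(x)/c(x)>0$, or
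2. $c_i(x)=w_ix^{p_i}$ for all $i$, with $w_i,p_i>0$ and $p_n>1$.

Then there is a $K_1$ such that $\Delta^2V(x)>0$ at every state with $c(x)\ge K_1L$.

*Proof.* Since $L$ is bounded below, a large $K_1$ forces $x$ to be large. In both cases we then have $\Delta^2F(x)\ge\Delta^2c(x)$.

In case 1, (7) gives $\Delta^2V(x)\ge(\eta-KK_1^{-\theta})c(x)>0$.

In case 2, let $d=\max_ip_i$. On every path, $L_t\le K(L+t^d)$. Start from age $x-1$. For large $K_1$, device $n$ is dominant while undelivered at all times $t\le T=\lfloor\eta x^{p_n/d}\rfloor$. Thus $S_t^{x-1}=S_t^*$ for $t\le T$. By (4) and $\Delta D(x)\ge0$,
$$
\Delta^2V(x)\ge\Delta^2c(x)-\sum_{t>T}\gamma^t\Delta c(x-1+t).
$$
The first term has order $x^{p_n-2}$, and the sum decays faster than every power of $x$. ∎

Case 1 covers Example 1 with a dominant real eigenvalue. The experiments in [1] use drop rates at most $0.2$ and spectral radii below $1.3$, so they satisfy Assumption 1.

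### D. Sharpness of the Convexity Conditions

**Example 2 (Convex costs do not suffice).** Take two devices with the same cost $c$ and one lossless channel. The cost at time $1$ is at least $c(1)+c(\min\{x,y\}+1)$. At each later time it is at least $c(1)+c(2)$. Serving the older device attains all these bounds, so
$$
V(x)=c(x)+c(y)+\gamma c(\min\{x,y\}+1)+\text{constant}.
$$
For $c(x)=x$ and $y=2$, inequality (9) fails by $\alpha\gamma>0$ whenever $x''=1$ and $2\le x<x'$. This contradicts [1, Theorem 2] and the exact reading of [1, Theorem 3].

For general $c$, at $x=y\ge2$ we have $\Delta^2V(x)=\Delta^2c(x)-\gamma\Delta c(x)$. This is negative for every power cost when $x$ is large. Hence the threshold in Definition 1 must depend on the other ages, and the region in Corollary 1 cannot be enlarged to $c(x)\ge L$.

The failure for linear costs is not special to this example.

**Proposition 1 (Linear costs).** Let $c(x)=wx$ with $w>0$. Then $V$ is concave. Suppose also that $c_j$ is unbounded and $\mathcal A_n(\mathbf G)\cap\mathcal A_j(\mathbf G)=\emptyset$ for some $j$ and $\mathbf G$. Fix the remaining ages and take $y_j$ large. Then (9) fails for $x''=1$, all large $x$, and all $x'>x$.

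*Proof.* By (5), $V$ is an infimum of affine functions, so it is concave. Since $F$ is affine, $D$ is concave. It is also non-decreasing and $o(x)$ by (6), so $\Delta D(x)\to0$.

For large $y_j$, device $j$ is dominant at $x=2$. Then $S_1^2>S_1^*$, and (4) gives $\Delta D(1)>0$. Thus $V$ is concave and not affine on $[1,x']$ for large $x'$. It lies strictly above its chord at every interior point. ∎

Even a strictly convex power cost may have too little curvature. The next theorem determines how much is needed.

**Theorem 4 (Critical exponent).** Let $c(x)=wx^p$ with $w>0$ and $p>1$.

(a) If $\gamma\beta_j\lambda_j^{1/p}<1$ for every $j\ne n$, then $\upsilon^*$ is asymptotically convex in $\delta_n$.

(b) Suppose that all $\psi_{i,m}(\mathbf G)$ lie in $(0,1)$, and that $c_j(x)\asymp\lambda_j^x$ for some $j\ne n$ with $\lambda_j>1$. Suppose also that one of the following holds:

- (i) $N$ and $M$ are arbitrary, and $c_i$ is subexponential for all $i\notin\{n,j\}$;
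- (ii) $N$ is arbitrary, $M=1$, and $\lambda_i<\lambda_j$ for all $i\notin\{n,j\}$.

Then $\upsilon^*$ is asymptotically convex in $\delta_n$ **if and only if**
$$
p>p^*\triangleq\frac{\ln\lambda_j}{\ln\big(1/(\gamma\beta_j)\big)}. \tag{11}
$$
If $p<p^*$, then for every $(\mathbf y,\mathbf G)$ there are infinitely many $x$ with $\Delta^2V(x)<0$. If $p=p^*$, the same holds whenever $y_j$ is sufficiently large.

*Proof.* See Appendix C. ∎

For instance, take two devices, one channel and $\gamma=0.99$. Let device $n$ have drop rate $0.9$. Let its competitor have drop rate $0.2$ and cost $1.69^x$. Then $p^*\approx4.55$, so asymptotic convexity fails for $x^2$, $x^3$ and $x^4$, and holds for $x^5$. This effect requires heterogeneous links: for co-located devices, part (a) applies to every $p>1$.

**Remark 1 (Scope).** The sufficient conditions hold for all systems satisfying Assumption 1. We prove necessity only under the hypotheses of Theorem 4(b). In particular, it remains open when $M\ge2$ and several competitors have exponential costs.

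## V. Conclusion

We have proved exact asymptotic convexity for heterogeneous multi-channel systems under an explicit curvature condition, and determined the critical exponent for power costs in two broad classes. For DRL, Corollary 1 identifies states at which a convexity penalty agrees with the optimal V function. Example 2 shows that imposing the penalty at all states can penalize the optimal V function itself.

## Appendix A: Proof of Lemma 1

We prove both parts together, using the following notation.

| | Part (a) | Part (b) |
|---|---|---|
| Device set $\mathcal J$ | all devices | all devices except $n$ |
| Allowed actions | $\mathcal A$ | $\mathcal A_n(\mathbf G)$ |
| A slot is *open* | always | if $n$ is not delivered in it |
| $(\varrho,\vartheta)$ | $(\gamma,1)$ | $(\gamma\lambda_n^{1-\theta},\theta)$ |
| $(b_0,b_j)$ | $(1,q_j)$ | $(q_n,\beta_j)$ |

In both cases, $\varrho b_0<1$ and $\varrho b_j\lambda_j^\vartheta<1$ for $j\in\mathcal J$.

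Number the devices of $\mathcal J$ as $1,2,\dots$ in non-increasing order of $\lambda_j$, and put $\bar b_i=\max_{1\le j\le i}b_j$. The ordering ensures that $\varrho\bar b_i\lambda_i^\vartheta<1$. Choose $r_0>b_0$ and $r_i>\bar b_i$ with
$$
\varrho r_0<1,\qquad\varrho r_i\lambda_i^\vartheta<1. \tag{12}
$$
Then choose an integer $B>N$ such that $\binom BN\bar b_i^{\,B-N}\le r_i^B$ for all $i\in\mathcal J$.

Use any allowed action in slot $0$, and divide the later slots into frames of length $B$. In each slot, the *head* is the first device of $\mathcal J$ not yet delivered in the current frame. Choose an allowed action that minimizes its drop rate. If there is no head, choose any allowed action.

Condition on the history before $\mathbf G_t$ is drawn, where $t\ge1$. Slot $t$ is open with probability $b_0$. If the head is $j$, the probability that the slot is open and $j$ is not delivered equals $b_j$.

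Suppose that a whole frame is open and device $i$ is not delivered in it. The head is then always among $1,\dots,i$, and it is delivered in fewer than $N$ slots. Take a union bound over sets of $B-N$ slots in which the head fails. Given the history before the frame, the event has probability at most $\binom BN\bar b_i^{\,B-N}\le r_i^B$.

Among any $k$ consecutive slots, at least $k-2B$ belong to complete frames. Let $O_t$ indicate that slots $0,\dots,t-1$ are all open. For $0\le k\le t$, it follows that
$$
\mathrm P(O_t=1,\ i\text{ has no delivery in slots }t-k,\dots,t-1)\le Kr_0^{t-k}r_i^k .
$$
If the maximal such run has length $k$, then $\delta_{i,t}\le\delta_{i,0}+k$. By (1),
$$
\mathbb E\big[O_tc_i(\delta_{i,t})^\vartheta\big]\le Kc_i(\delta_{i,0})^\vartheta\sum_{k=0}^tr_0^{t-k}(r_i\lambda_i^\vartheta)^k .
$$
Multiply by $\varrho^t$ and sum over $t$ and $i$. The series converge by (12). This proves (a). It also proves (b), because there $O_t=I_t$ and $L_t^\theta\le\sum_{i\in\mathcal J}c_i(\delta_{i,t})^\theta$. ∎

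## Appendix B: Proof of Theorem 3

**(a)** Since $V\ge F$ and $F$ is convex, the left side is at least $F(x)$. Now apply (6).

**(b)** It suffices to show that the secant slope $(V(x)-V(x''))/(x-x'')$ is eventually non-decreasing. This is equivalent to
$$
(x-x'')\Delta V(x)-V(x)+V(x'')\ge0
$$
for all large $x$. By Lemma 2, the left side is at least
$$
\sum_t\gamma^tS_t^*\big[(x-x'')\Delta c(x+t)-c(x+t)+c(x''+t)\big]-D(x).
$$
Every bracket is non-negative by convexity. Keeping only $t=0$ gives the lower bound $(x-x'')\Delta c(x)-c(x)-D(x)$. This is eventually positive by the hypothesis, since $D(x)=o(c(x))$ by (6).

**(c)** Condition (10) makes $\Delta^2c$ eventually positive. Thus $\Delta^2F(x)\ge\Delta^2c(x)$ for large $x$. By (7) and (10), $\Delta^2V(x)/\Delta^2F(x)\to1$. In particular, $\Delta V$ is eventually increasing.

Next, $\Delta c$ is eventually positive and increasing. If it were bounded, then $c(x)\le Kx$. For large $x$, (10) would give
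$$
\Delta^2c(x)\ge\ell(x)c(x)^{1-\theta}\ge\frac{\Delta c(x)}{c(x)^\theta}\ge\frac{\eta}{x},
$$
which contradicts boundedness. Hence $\Delta V(x)\ge\Delta c(x)\to\infty$.

For all large $x$, we therefore have $\Delta V(z)\le\Delta V(x)$ for every $z<x$, and $\Delta V(z)\ge\Delta V(x)$ for every $z\ge x$. The line through $(x,V(x))$ with slope $\Delta V(x)$ lies below $V$ at all ages. This implies (9). ∎

## Appendix C: Proof of Theorem 4

For (a), choose $\theta\in(1/p,1)$ close to $1/p$ and $\lambda_n$ close to $1$, so that (2) holds. The ratio in (10) has order $x^{p\theta-1}$, and Theorem 3(c) applies.

This also proves sufficiency in (b). In case (i), the remaining $\lambda_i$ can be taken close to $1$. In case (ii), $\beta_i=q_n$ for all $i\ne n$.

For necessity, write $\lambda=\lambda_j$ and $\beta=\beta_j$, and assume $\gamma\beta\lambda^{1/p}\ge1$. We find a concave kink at a state where devices $n$ and $j$ have comparable costs. We then show that this kink outweighs the curvature of $c$ at the initial state.

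There is a channel state $\mathbf G^\circ$ with $\mathcal A_n(\mathbf G^\circ)\cap\mathcal A_j(\mathbf G^\circ)=\emptyset$. Otherwise $\beta\le q_j$, which would contradict (1).

Fix $(\mathbf y,\mathbf G)$. For a large integer $T$, put
$$
\mathbf y^{(T)}=\mathbf y+T\mathbf 1,\qquad\Lambda=\lambda^{y_j+T}.
$$
At the ages $\mathbf y^{(T)}$, device $j$ has cost of order $\Lambda$, and the devices outside $\{n,j\}$ have total cost $o(\Lambda)$. All constants below are independent of $\mathbf y$ and $T$. The required size of $T$ may depend on $\mathbf y$.

**Step 1: An auxiliary system.** In case (i), replace all costs outside $\{n,j\}$ by the constant $1$. In case (ii), leave the system unchanged. Let $U$ be the optimal V function of this auxiliary system.

For each channel state $\mathbf G'$, fix an action $\mathbf a^j(\mathbf G')$ minimizing $\psi_n(\mathbf G',\cdot)$ over $\mathcal A_j(\mathbf G')$. This action is optimal whenever $j$ is dominant. Indeed, Theorem 2 restricts optimal actions to $\mathcal A_j(\mathbf G')$. In case (ii), this set is a singleton. In case (i), $U$ depends on the ages only through $(\delta_n,\delta_j)$ and is non-decreasing in $\delta_n$, so minimizing $\psi_n$ is optimal within the set.

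Fix an optimal deterministic stationary policy $\pi$ that uses $\mathbf a^j$ whenever $j$ is dominant. Starting from $(z,\mathbf y^{(T)},\mathbf G^\circ)$, define
$$
\sigma(z)=\sum_t\gamma^t\mathbb E^\pi[I_t],\qquad\sigma^*=\sum_t\gamma^tS_t^* .
$$
Consider the integer interval $\mathcal R=\{z:\Lambda/R\le c(z)\le R\Lambda\}$, where $R$ is a large constant.

At its left endpoint, $j$ is dominant, so the first action is outside $\mathcal A_n(\mathbf G^\circ)$. At its right endpoint, (3) and (6) give $\sigma-\sigma^*\le KR^{-\theta}$ for an admissible $\theta$. With $\eta_0$ from the proof of Theorem 2, we can thus fix $R$ so that, for large $T$,
$$
\sigma(\min\mathcal R)\ge\sigma^*+\gamma\eta_0,\qquad\sigma(\max\mathcal R)\le\sigma^*+\gamma\eta_0/2. \tag{13}
$$

**Step 2: The function $\sigma$ has a jump.** Two facts hold uniformly for $z\in\mathcal R$.

First, there is a constant $H$ such that $j$ is dominant at every time $t\ge H$ before its first delivery. Its cost is then at least $\eta\Lambda\lambda^t$, whereas the other costs total at most $KR\Lambda\mu^t$ for some $\mu<\lambda$.

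Second, fix any $H'$ and let $T$ be large. Then $n$ is dominant at every time $t\le H'$ by which $j$ has been delivered and $n$ has not. Its cost is at least $\Lambda/R$, whereas the other costs total $o(\Lambda)$.

Let $\tilde\pi$ follow $\pi$ in the first $H$ slots. Afterwards, let it use $\mathbf a^j$ until $j$ has been delivered, and then fixed actions from $\mathcal A_n(\mathbf G_t)$. By the two facts and Theorem 2, $\pi$ and $\tilde\pi$ have the same $\mathbb E[I_t]$ for $t\le H'$. Their values of $\sum_t\gamma^t\mathbb E[I_t]$ therefore differ by at most $\gamma^{H'}/(1-\gamma)$.

There are only finitely many deterministic decision trees of depth $H$. Hence the value of this sum under $\tilde\pi$ lies in a finite set $\Sigma$ independent of $z$, $\mathbf y$ and $T$. Since $H'$ is arbitrary,
$$
\max_{z\in\mathcal R}\operatorname{dist}(\sigma(z),\Sigma)\to0\qquad(T\to\infty).
$$
Choose a closed interval of length $\eta_1>0$ inside $(\sigma^*+\gamma\eta_0/2,\sigma^*+\gamma\eta_0)$ that is disjoint from $\Sigma$. For large $T$, $\sigma$ avoids this interval on $\mathcal R$. By (13), there are $z,z+1\in\mathcal R$ with
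$$
\sigma(z)-\sigma(z+1)\ge\eta_1 .
$$

**Step 3: The jump produces a concave kink.** Apply (4) to $U$ at $(\mathbf y^{(T)},\mathbf G^\circ)$. Since $c(x)=wx^p$,
$$
\Delta U(z-1)\ge\sigma(z)\Delta c(z-1),\qquad\Delta U(z+1)\le\sigma(z+1)\Delta c(z-1)+Kz^{p-2}.
$$
Thus $\Delta^2U(z)+\Delta^2U(z+1)\le-\eta_1\Delta c(z-1)+Kz^{p-2}$. For large $T$, some $z_T\in\{z,z+1\}$ satisfies
$$
\Delta^2U(z_T,\mathbf y^{(T)},\mathbf G^\circ)\le-\eta z_T^{p-1},\qquad z_T\asymp\Lambda^{1/p}. \tag{14}
$$

**Step 4: The kink is reached with sufficient probability.** Return to the original system. Put $x=z_T-T$, so that $x\ge z_T/2$ for large $T$. Run an optimal stationary policy from $(x,\mathbf y,\mathbf G)$. Let $\mathcal E$ be the event that $\mathbf G_T=\mathbf G^\circ$ and, in slots $0,\dots,T-1$,

- neither $n$ nor $j$ is delivered, in case (i);
- no device is delivered, in case (ii).

Let $\mathbf y_T$ denote the other devices' ages at time $T$. On $\mathcal E$,
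$$
\Delta^2\upsilon^*(z_T,\mathbf y_T,\mathbf G^\circ)\le-\eta z_T^{p-1}. \tag{15}
$$
In case (ii), this is (14). In case (i), the discounted cost from time $T$ of the devices outside $\{n,j\}$ is at most $e^{o(T)}$ under every policy. Hence $|\upsilon^*-U|\le e^{o(T)}=o(z_T^{p-1})$ at the three states involved. Since $U$ does not depend on those devices' ages, (15) follows from (14).

Choose a large constant $H''$. At times $t\le T-H''$ before the first delivery of $n$, its cost is at least $\eta\Lambda$. The other costs total at most $K\lambda^{-H''}\Lambda+o(\Lambda)$, so $n$ is dominant.

By Theorem 2, each slot $1,\dots,T-H''$ therefore meets the requirement of $\mathcal E$ with conditional probability at least $\beta$. In case (ii), this uses that only $n$ is scheduled and $\beta=q_n$. Each of the other $H''$ slots meets the requirement with probability at least the square of the smallest drop rate. Including the probability of $\mathbf G^\circ$, we obtain
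$$
\mathrm P(\mathcal E)\ge\eta\beta^T. \tag{16}
$$

**Step 5: The kink reaches the initial state.** From each of the ages $x-1$ and $x+1$, run the optimal rule for $x$, but switch to an optimal policy at time $T$ if $\mathcal E$ occurs. Add the two costs and subtract $2V(x)$.

Apart from the continuation values on $\mathcal E$, all terms cancel except the costs of device $n$ before its first delivery. Since $\Delta^2c\ge0$,
$$
\Delta^2V(x)\le\sum_{t\ge0}\gamma^t\Delta^2c(x+t)+\gamma^T\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\Delta^2\upsilon^*(z_T,\mathbf y_T,\mathbf G^\circ)\big].
$$
The first sum is at most $Kx^{p-2}$. Using (15), (16) and $x\asymp z_T\asymp\lambda^{(y_j+T)/p}$, we get
$$
\Delta^2V(x)\le x^{p-2}\Big[K-\eta\,\lambda^{y_j/p}\big(\gamma\beta\lambda^{1/p}\big)^T\Big].
$$
If $p<p^*$, the bracket is negative for all large $T$. If $p=p^*$, it is negative once $y_j$ is large. Since $x\to\infty$ as $T\to\infty$, there are infinitely many ages at which convexity fails. ∎
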